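\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{An Exact Stepsize Condition for Last-Iterate Convergence of Distributed Proximal Algorithms with Coupled Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the iterates of a consensus-based proximal algorithm, and not only their time averages, solve convex programs with coupled inequality constraints. Each agent averages its neighbors' states and takes one proximal point step on its own Lagrangian, with a diminishing stepsize $\alpha_k$. Neither smoothness nor strict convexity is assumed. On every balanced directed network whose switching is ergodic, the iterates approach the primal-dual solution set for all problems if and only if $\sum_k\alpha_k^2=\infty$. Thus the customary square-summability condition has to fail. The same criterion is proved for cyclic and reshuffled products of resolvents, which gives a last-iterate counterpart of Passty's theorem. Two counterexamples, valid for every admissible stepsize, show that the convergence claimed for the distributed proximal primal-dual algorithm of Li, Feng and Xie does not hold, and that ergodicity cannot be dropped. A relaxation restores convergence under arbitrary switching, again under an exact condition. For fixed networks and regular stepsizes, the worst-case gap of the last iterate is $\Theta(\alpha_k+(\sum_{j\le k}\alpha_j^2)^{-1/2})$.
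\end{abstract}

\section{Introduction}

Many resource allocation and control tasks require a network of agents to minimize a sum of private convex costs subject to a sum of private constraints. The available algorithms fall roughly into two groups. In the first, an agent keeps only its estimate of the solution, averages it with those of its neighbors, and takes a local step of diminishing size \cite{NO,Margellos,Liu,Mateos,Falsone}. For general convex problems with coupled constraints, these methods usually recover a solution from time averages \cite{Mateos,Falsone}. The second group adds tracking, correction or multiplier variables. It includes resolvent splittings for fixed graphs \cite{Tam,Gong} and several methods for time-varying graphs \cite{Chang,Aybat,Kovalev,Kim}, and it often attains better rates. The subject here is the first group, and the question is whether the decisions that the agents actually hold become optimal.

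For one agent the answer is classical. Br\'ezis and Lions \cite{BL} proved that the proximal point algorithm converges for every maximal monotone operator with a zero when $\sum_k\alpha_k^2=\infty$, and a planar rotation shows that this condition is needed. When the operator is split into a sum, the classical theory of Lions \cite{Lions} and Passty \cite{Passty} makes the opposite assumption $\sum_k\alpha_k^2<\infty$, so that the splitting errors can be summed. It gives convergence of averages; see \cite{Malek} for a recent account. The results known to us on the iterates themselves require more structure: pure minimization \cite{Bertsekas,Margellos}, strong monotonicity \cite{Passty,Das}, a solution set with interior \cite{Passty}, or demipositivity \cite{Bianchi}. The Lagrangian of a linear program generally has none of these properties. Other works modify the method, by flip-flop sampling and anchoring for smooth operators \cite{Chae} or by a vanishing regularization \cite{Zheng}. The difficulty is that the damping produced by a proximal step and the error produced by splitting are both of order $\alpha_k^2$, so neither is a small perturbation of the other.

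Li, Feng and Xie \cite{LFX} proposed the distributed proximal primal-dual (DPPD) algorithm for coupled inequality constraints over time-varying graphs. Their Theorem 1 asserts that its iterates reach the solution set for every diminishing nonsummable stepsize, square-summable or not. This assertion turns out to be false, and the present paper establishes what holds in its place. The contributions are as follows.

\begin{enumerate}
\item When the local step is a true proximal point step and the network switches ergodically, the iterates converge on all problems if and only if $\sum_k\alpha_k^2=\infty$ (Theorem \ref{t1}). This covers fixed and periodic networks and broad classes of random ones. The same condition governs Passty's method, in cyclic or reshuffled order (Theorem \ref{t2}).
\item For every admissible stepsize, DPPD fails on a scalar linear program. The true proximal point step can also fail, on a network that alternates between two complete graphs (Propositions \ref{p1} and \ref{p2}).
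\item A relaxed step with proximal parameter $\gamma_k\gg\alpha_k$ converges under arbitrary switching if and only if $\sum_k\alpha_k\gamma_k=\infty$ (Theorem \ref{t3}). This gives convergence to the solution set for all networks and stepsizes allowed in \cite{LFX}, with the same messages and memory as DPPD.
\item On fixed networks, the worst-case last-iterate rate of the unrelaxed method is found up to a constant (Theorem \ref{t4}). It is $1/\sqrt{\log k}$ for $\alpha_k\sim k^{-1/2}$, and $k^{-1/4}$ for the best stepsize.
\end{enumerate}

Section II sets up the problem and Section III states the results. Section IV contains the examples and Section V concludes. The convergence proofs are in the Appendix.

\emph{Notations:} We write $[N]=\{1,\dots,N\}$ and $[\cdot]_+$ for the positive part. For a closed convex set $X$, $P_X$ is the projection and $\mathsf N_X$ is the normal cone. For a random vector, $\Var(Y)=\E\|Y-\E Y\|^2$. The constant $C$ may change from line to line.

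\section{Preliminaries and Problem Statement}

\subsection{Monotone Operators}

A set-valued map $A$ on $\R^d$ is \emph{monotone} if $\langle v-v',z-z'\rangle\ge0$ whenever $v\in A(z)$ and $v'\in A(z')$. It is \emph{maximal} if it has no proper monotone extension. Its resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$, $\gamma>0$, is then a single-valued map from $\R^d$ into the domain of $A$, and
\begin{equation}\label{res}
\|z-J_{\gamma A}(z)\|\le\gamma\|v\|\qquad\text{for all }v\in A(z).
\end{equation}
A finite sum of maximal monotone operators on $\R^d$ with a common domain is maximal monotone. These facts can be found in \cite[Ch.~12]{RW}.

\subsection{Problem Statement}

As in \cite{LFX}, $N$ agents seek to solve
\begin{equation}\label{prob}
\min_{x\in X_0}\ f(x):=\sum_{i=1}^Nf_i(x)\qquad\text{s.t.}\qquad g(x):=\sum_{i=1}^Ng_i(x)\le0,
\end{equation}
where $f_i:\R^n\to\R$ and $g_i:\R^n\to\R^m$ are private to agent $i$. Let $f^*$ be the optimal value, and let $X^*$ and $U^*$ be the primal and dual solution sets. At time $k$, agent $i$ hears agent $j$ when the entry $W_{ij,k}$ of a weight matrix $W_k$ is positive.

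\begin{assumption}[Network]\label{a1}
Each $W_k$ is doubly stochastic with positive diagonal. The nonzero entries have a common positive lower bound. For some $Q$, the union of any $Q$ consecutive communication graphs is strongly connected.
\end{assumption}

\begin{assumption}[Problem]\label{a2}
All $f_i$ and all components of $g_i$ are convex, $X_0$ is convex and compact, and $g(\check x)<0$ for some $\check x\in X_0$. The agents know a set $U=\{\mu\in\R^m_+:\|\mu\|\le U_0\}$ with $U_0>\max_{\mu^*\in U^*}\|\mu^*\|$.
\end{assumption}

Distributed ways of bounding $U^*$ are discussed in \cite{Mateos,LFX}. Put $z=(x,\mu)$, $d=n+m$, $\Omega=X_0\times U$ and $Z^*=X^*\times U^*$, and let $D$ be the diameter of $\Omega$. The Lagrangians are $L_i(x,\mu)=f_i(x)+\mu^\top g_i(x)$ and $L=\sum_iL_i$. The operators
\[
A_i(x,\mu)=\big(\partial_xL_i(x,\mu)+\mathsf N_{X_0}(x)\big)\times\big(-g_i(x)+\mathsf N_U(\mu)\big)
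\]
are maximal monotone with domain $\Omega$ \cite{Rock70}. By compactness there is $M\ge1$ with
\begin{equation}\label{bdd}
\dist(0,A_i(z))\le M\qquad\text{for all }z\in\Omega,\ i\in[N].
\end{equation}
Accuracy is measured by the gap
\[
G(x,\mu)=\max_{\mu'\in U}L(x,\mu')-\min_{x'\in X_0}L(x',\mu)
=\Big(f(x)+U_0\|[g(x)]_+\|-f^*\Big)+\Big(f^*-\min_{x'\in X_0}L(x',\mu)\Big).
\]
For $\mu^*\in U^*$ one has $f(x)-f^*\ge-\|\mu^*\|\,\|[g(x)]_+\|$ on $X_0$. Hence a constant multiple of $G$ bounds both $|f(x)-f^*|$ and $\|[g(x)]_+\|$, and $G$ vanishes exactly on $Z^*$. In particular, $Z^*$ is the set of saddle points of $L$ on $\Omega$, which is the set of zeros of $\sum_iA_i$.

A stepsize sequence is \emph{admissible} if it is positive and nonincreasing, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. This is the class used in \cite{LFX}, and all stepsizes below are admissible. We write
\[
t_k=\sum_{j<k}\alpha_j,\qquad \Lambda_k=\sum_{j\le k}\alpha_j^2 .
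\]

\subsection{Ergodic Switching}

Let $k^+$ be the first index with $\sum_{j=k}^{k^+}\alpha_j^2\ge1$, or $\infty$ if there is none. The upper mean of a bounded nonnegative sequence $b$ is
\[
[b]_\alpha=\limsup_{k\to\infty}\sum_{j=k}^{k^+}\alpha_j^2\,b(j).
\]
Let $(\theta_k)$ be a sequence in a compact metric space $\Theta$, such as the set of doubly stochastic matrices. Given a finite partition of $\Theta$ into cells, a \emph{word} $w=(w_0,\dots,w_{B-1})$ is a finite list of cells. It \emph{occurs at} $j$ if $\theta_{j+p}\in w_p$ for all $p<B$. Denote by $\varphi_{w,H}(k)$ the fraction of the indices $k,\dots,k+H-1$ at which $w$ occurs.

\begin{definition}\label{d1}
The sequence $(\theta_k)$ is \emph{$\alpha$-ergodic} if, for every $\varepsilon>0$, there is a finite partition into cells of diameter at most $\varepsilon$ such that each word $w$ has a number $p_w$ with $\lim_{H\to\infty}[\,|\varphi_{w,H}-p_w|\,]_\alpha=0$.
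\end{definition}

In other words, each finite switching pattern appears with about the same frequency in most long stretches of time.

\begin{lemma}\label{l1}
The following sequences are $\alpha$-ergodic:
(i) every constant or periodic sequence;
(ii) almost every path of a stationary ergodic process, if $\alpha_k=O(1/\sqrt k)$;
(iii) almost every path of an i.i.d.\ process, if $\alpha_k^2\log k\to0$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Main Results}

\subsection{The Algorithm and the Exact Stepsize Condition}

Algorithm 1 has a stepsize $\alpha_k$ and a proximal parameter $\gamma_k\ge\alpha_k$. Our main object is the \emph{unrelaxed} case $\gamma_k=\alpha_k$, in which $z_{i,k+1}=J_{\alpha_kA_i}(\hat z_{i,k})$.

\begin{algorithm}
\caption{Distributed Proximal Point Method for Problem (\ref{prob})}
\begin{algorithmic}[1]
\STATE Each agent $i$ picks $z_{i,0}\in\Omega$.
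\STATE For $k\ge0$, each agent $i$ computes
\[
\hat z_{i,k}=\sum_{j=1}^NW_{ij,k}z_{j,k},\qquad
\tilde z_{i,k}=J_{\gamma_kA_i}(\hat z_{i,k}),\qquad
z_{i,k+1}=\hat z_{i,k}+\frac{\alpha_k}{\gamma_k}(\tilde z_{i,k}-\hat z_{i,k}).
\]
\end{algorithmic}
\end{algorithm}

The resolvent is one step of Rockafellar's proximal method of multipliers \cite{Rock76}:
\begin{align}
\tilde x_{i,k}&=\mathop{\arg\min}_{x\in X_0}\ \max_{\mu\in U}\Big(L_i(x,\mu)+\frac{\|x-\hat x_{i,k}\|^2-\|\mu-\hat\mu_{i,k}\|^2}{2\gamma_k}\Big),\label{xstep}\\
\tilde\mu_{i,k}&=P_U\big(\hat\mu_{i,k}+\gamma_kg_i(\tilde x_{i,k})\big).\nonumber
\end{align}
DPPD differs from the unrelaxed algorithm only in that it fixes $\mu=\hat\mu_{i,k}$ in (\ref{xstep}) instead of maximizing.

We first record a standard consensus estimate. Let $y_k=\frac1N\sum_iz_{i,k}$.

\begin{lemma}\label{l2}
Under Assumptions \ref{a1} and \ref{a2}, there is a nonincreasing sequence $\beta_k\ge\alpha_k$ with $\sum_k(\beta_k-\alpha_k)<\infty$ such that $\|z_{i,k}-y_k\|\le C\beta_k$ for all $i$ and $k$. If $\alpha_k/\alpha_{k+1}\to1$, then $\beta_k=O(\alpha_k)$.
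\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

We say that an algorithm \emph{converges} on a problem if $\max_i\dist(z_{i,k},Z^*)\to0$ for all initial points. By Lemma \ref{l2}, the agents also agree asymptotically. If the primal-dual solution is unique, every $z_{i,k}$ tends to it. We can now state the main theorem.

\begin{theorem}\label{t1}
Let $(W_k)$ satisfy Assumption \ref{a1} and be $\alpha$-ergodic. The unrelaxed Algorithm 1 converges on every problem satisfying Assumption \ref{a2} if and only if
\[
\sum_{k=0}^\infty\alpha_k^2=\infty .
\]
\end{theorem}
\begin{proof}
Necessity is shown in Section IV-A, and sufficiency in Appendices C--E.
\end{proof}

\begin{remark}
For $\alpha_k=1/\sqrt{k+1}$, the theorem applies to almost every realization of any stationary ergodic network that satisfies Assumption \ref{a1}, with no mixing rate required. It also applies to stepsizes as small as $1/\sqrt{k\log k}$, and to stepsizes with abrupt drops.
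\end{remark}

\begin{remark}
The usual estimate for the squared distance to $Z^*$ has an error $C\alpha_k^2$ per step, which is not summable here. Our Lyapunov function is instead the variance of the trajectory over a sliding time window. This compares the trajectory with its own time shifts, a familiar device for contraction semigroups \cite{PS}. The new point is that the comparison is accurate to second order: the consensus errors of two blocks of iterations cancel when the blocks see the same switching pattern.
\end{remark}

The argument uses only monotonicity and boundedness, so it also applies to Passty's method.

\begin{theorem}\label{t2}
Let $(\pi_k)$ be an $\alpha$-ergodic sequence of permutations of $[N]$. Given maximal monotone operators $A_1,\dots,A_N$ on a Euclidean space that have a common compact domain $\Omega$ and satisfy (\ref{bdd}), consider
\begin{equation}\label{passty}
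y_{k+1}=J_{\alpha_kA_{\pi_k(N)}}\circ\cdots\circ J_{\alpha_kA_{\pi_k(1)}}(y_k),\qquad y_0\in\Omega .
\end{equation}
The distance from $y_k$ to the zero set of $\sum_iA_i$ tends to zero for all such operators and initial points if and only if $\sum_k\alpha_k^2=\infty$.
\end{theorem}
\begin{proof}
See Section IV-A and Appendix E.
\end{proof}

By Lemma \ref{l1}, this includes the cyclic order for every admissible stepsize, and random reshuffling almost surely when $\alpha_k^2\log k\to0$.

\subsection{Arbitrary Switching}

Without ergodicity, the switching can resonate with the primal-dual oscillation (Proposition \ref{p2}). Relaxation prevents this by making the damping larger than the consensus error.

\begin{theorem}\label{t3}
Let $(W_k)$ satisfy Assumption \ref{a1}. Let $\gamma_k\ge\alpha_k$ be nonincreasing, with $\gamma_k\to0$ and $\alpha_k/\gamma_k\to0$. Algorithm 1 converges on every problem satisfying Assumption \ref{a2} if and only if $\sum_k\alpha_k\gamma_k=\infty$.
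\end{theorem}
\begin{proof}
See Section IV-A and Appendix F.
\end{proof}

\begin{remark}
Every admissible stepsize has a suitable $\gamma_k$. One choice is $\gamma_k=\sqrt{\alpha_0\alpha_k}+1/t_{k+1}$, because $\sum_k\alpha_k/t_{k+1}=\infty$. The idea of a long exploratory step followed by a short update comes from Hsieh et al.\ \cite{Hsieh}. They use it for the centralized stochastic extragradient method, with Lipschitz operators and square-summable update steps.
\end{remark}

\subsection{Convergence Rate on Fixed Networks}

\begin{theorem}\label{t4}
Consider the unrelaxed Algorithm 1 under Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}
\item If $W_k\equiv W$ and $\alpha_k/\alpha_{k+1}=1+O(1/k)$, then for all $k\ge0$
\[
\max_iG(z_{i,k+1})\le C\big(\alpha_k+\Lambda_k^{-1/2}\big).
\]
Here $C$ depends only on $W$, the stepsizes, and upper bounds on $D$, $M$ and the Lipschitz constants of the $L_i$ on $\Omega$.
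\item For every $N\ge2$, every network, every stepsize sequence and every $k$, there are initial points and a problem, with $D$, $M$ and these Lipschitz constants at most $3$, such that
\[
\max_iG(z_{i,k+1})\ge\tfrac12\min\big\{1,\max\{\alpha_k,\Lambda_k^{-1/2}\}\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix G for the first part and Section IV-A for the second.
\end{proof}

\begin{remark}
For $\alpha_k=(k+1)^{-p}$, the worst-case gap is $\Theta(k^{-\min\{p,1/2-p\}})$ when $0<p<1/2$, and $\Theta(1/\sqrt{\log k})$ when $p=1/2$. No admissible stepsize gives $o(k^{-1/4})$, since $\alpha_k=o(k^{-1/4})$ forces $\Lambda_k=o(\sqrt k)$. This lower bound concerns the present algorithm, and not methods with auxiliary variables. The use of a decreasing residual and of slow rotations follows the centralized analyses in \cite{BL,Golowich}.
\end{remark}

\section{Examples}

In all examples $X_0=[-1,1]$ and $U=[0,2]$. When the solution is $(x^*,\mu^*)=(0,1)$, we set $\nu=\mu-1$ and identify a state with the complex number $z=x+\ii\nu$. Then $\Omega$ is a square containing the unit disc, and $Z^*=\{0\}$.

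\subsection{Necessity and Lower Bounds}

For $c\in(0,1]$, give every agent the data
\begin{equation}\label{rot}
f_i(x)=-cx,\qquad g_i(x)=cx .
\end{equation}
Then $L_i=cx\nu$, $A_i(z)=-\ii cz+\mathsf N_\Omega(z)$, and $G=Nc(|x|+|\nu|)\ge c|z|$. On the unit disc, $J_{\gamma A_i}(z)=z/(1-\ii c\gamma)$. Start all agents at $z=1$. They keep a common state $y_k$ on any network, and
\begin{equation}\label{factor}
|y_{k+1}|^2=\frac{1+c^2(\gamma_k-\alpha_k)^2}{1+c^2\gamma_k^2}\,|y_k|^2 .
\end{equation}
Each factor lies in $(0,1]$ and is at least $1-2\alpha_k\gamma_k$. So $y_k\not\to0$ if $\sum_k\alpha_k\gamma_k<\infty$, which proves necessity in Theorems \ref{t1} and \ref{t3}. For (\ref{passty}) the factor is $(1+c^2\alpha_k^2)^{-N}$, which proves necessity in Theorem \ref{t2}.

Now let $\gamma_j=\alpha_j$, fix $k$, and take $c=\min\{1,\Lambda_k^{-1/2}\}$. By (\ref{factor}), $|y_{k+1}|^2\ge e^{-c^2\Lambda_k}\ge e^{-1}$, so $G(y_{k+1})\ge c/2$.

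For the other term of the lower bound, take $f_1=2|x|$, $f_2=-x$, $f_i=0$ for $i>2$, and $g_i=-1$ for all $i$. Start from $x=\mu=0$. All multipliers remain zero and all $x_{i,k}$ remain nonnegative. Hence
\[
G(z_{2,k+1})=x_{2,k+1}=\min\{1,\hat x_{2,k}+\alpha_k\}\ge\min\{1,\alpha_k\}.
\]
The two problems together prove the second part of Theorem \ref{t4}.

\subsection{The Iterates of DPPD}

\begin{proposition}\label{p1}
For every admissible stepsize and every network, DPPD fails to converge on problem (\ref{rot}) with $c=1$.
\end{proposition}
\begin{proof}
Start all agents at the same point. While the bounds are inactive, DPPD is the invertible linear recursion
\[
x_{k+1}=x_k-\alpha_k\nu_k,\qquad \nu_{k+1}=\nu_k+\alpha_kx_{k+1}.
\]
Step $k$ preserves the form $x^2+\nu^2-\alpha_kx\nu$. Once $\alpha_k\le1$, this form lies between $\frac12|z|^2$ and $\frac32|z|^2$. Therefore $E_k=x_k^2+\nu_k^2-\alpha_kx_k\nu_k$ eventually satisfies
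\[
|E_{k+1}-E_k|=(\alpha_k-\alpha_{k+1})|x_{k+1}\nu_{k+1}|\le(\alpha_k-\alpha_{k+1})E_k .
\]
The differences $\alpha_k-\alpha_{k+1}$ are summable, so every nonzero orbit is bounded and stays away from $0$. A small multiple of such an orbit lies inside $\Omega$, and is therefore an orbit of DPPD.
\end{proof}

\begin{remark}
The proof in \cite{LFX} uses that $L(x^*,\mu)-L(x,\mu^*)$ vanishes only on $Z^*$. In (\ref{rot}) it vanishes identically. The bound on the running evaluation error in \cite{LFX} does not rely on this step. For constant stepsizes, the conserved form and the cycling of alternating updates are known \cite{Bailey,Nan}.
\end{remark}

\subsection{Resonant Switching}

\begin{proposition}\label{p2}
For every admissible stepsize, there are a linear program and a two-agent network satisfying Assumption \ref{a1} with $Q=1$ on which the unrelaxed Algorithm 1 does not converge.
\end{proposition}
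\begin{proof}
By Section IV-A we may assume $\Lambda_k\to\infty$. Take $f_1=f_2=-x$, $g_1=2x$ and $g_2=0$. In the interior of $\Omega$, $A_1(z)=1-2\ii z$ and $A_2(z)=-1$. Let
\[
W_k=\frac12\begin{pmatrix}1+\lambda_k&1-\lambda_k\\1-\lambda_k&1+\lambda_k\end{pmatrix},\qquad
\lambda_k=\begin{cases}1/2,&\cos t_k>0,\\0,&\cos t_k\le0.\end{cases}
\]
Suppose that both states tend to $0$. With $e_k=(z_{1,k}-z_{2,k})/2$, for large $k$ we have
\[
(1-\ii\alpha_k)y_{k+1}=y_k+\ii\alpha_ke_{k+1},\qquad e_{k+1}=\lambda_ke_k-\alpha_k(1+o(1)).
\]
Define $u_0=0$ and $u_{k+1}=\lambda_ku_k+\alpha_k$. Since $\lambda_k=0$ infinitely often, $e_{k+1}=-u_{k+1}(1+o(1))$. Put $\zeta_k=e^{-\ii t_k}y_k$. From $e^{-\ii\alpha_k}=1-\ii\alpha_k+O(\alpha_k^2)$, $y_k\to0$ and $u_{k+1}\ge\alpha_k$, we obtain
\begin{equation}\label{pump}
\operatorname{Im}(\zeta_k-\zeta_{k+1})=\alpha_ku_{k+1}(\cos t_k+o(1)).
\end{equation}
For $k\ge1$, we have $u_{k+1}\ge\frac32\alpha_k$ if $\cos t_k>0$, and $u_{k+1}=\alpha_k$ otherwise. So $\alpha_ku_{k+1}\cos t_k\ge\alpha_k^2h(t_k)$, where $h=\cos+\frac12[\cos]_+$.

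The function $h-\frac1{2\pi}$ is Lipschitz and has a bounded primitive. As $\alpha_k$ is monotone, summation by parts gives
\[
\sum_{j\le k}\alpha_j^2h(t_j)=\frac{\Lambda_k}{2\pi}+O\Big(1+\sum_{j\le k}\alpha_j^3\Big)=\frac{\Lambda_k}{2\pi}+o(\Lambda_k).
\]
Also $\alpha_ju_{j+1}\le\sum_{l\le j}2^{l-j}\alpha_l^2$, so $\sum_{j\le k}\alpha_ju_{j+1}\le2\Lambda_k$. Summing (\ref{pump}) now shows that $\zeta_k$ is unbounded, a contradiction.
\end{proof}

\section{Conclusion}

The Br\'ezis--Lions condition $\sum_k\alpha_k^2=\infty$ remains the exact criterion for last-iterate convergence when the proximal point algorithm is split over an ergodic network or into a product of resolvents. Alternating primal and dual steps can destroy this convergence, as can resonant switching, while a relaxed proximal point step converges under arbitrary switching. Our conclusions concern the distance to the solution set, and we do not claim that a single limit is selected when that set is not a point. That question remains open, as do sharp rates on random networks.

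\section*{Appendix}

For stacked vectors in $(\R^d)^N$ we use $\langle z,z'\rangle=\frac1N\sum_i\langle z_i,z_i'\rangle$, and we identify $y\in\R^d$ with $(y,\dots,y)$. The matrix $W_k$ acts blockwise and has norm one. In Algorithm 1, put $a_{i,k}=(\hat z_{i,k}-\tilde z_{i,k})/\gamma_k\in A_i(\tilde z_{i,k})$. All states lie in $\Omega$, so $\|a_{i,k}\|\le M$ by (\ref{res}) and (\ref{bdd}). Split $z_k=y_k+e_k$ and $a_k=s_k+a_k^\perp$ into their means and their zero-mean parts. Then $z_{k+1}=W_kz_k-\alpha_ka_k$ becomes
\begin{equation}\label{dyn}
y_{k+1}=y_k-\alpha_ks_k,\qquad e_{k+1}=W_ke_k-\alpha_ka_k^\perp .
\end{equation}

\subsection*{A. Proof of Lemma \ref{l1}}

If $\sum_k\alpha_k^2<\infty$, every upper mean is zero. Otherwise $\sum_{j=k}^{k^+}\alpha_j^2\to1$. Take any finite Borel partition with small cells. In case (i), $|\varphi_{w,H}-p_w|\le C/H$, where $p_w$ is the frequency of $w$ over one period.

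In the random cases, let $p_w$ be the probability that $w$ occurs at $0$, and let $b(j)=|\varphi_{w,H}(j)-p_w|$. By the ergodic theorem, $\bar b_H:=\E b(0)\to0$ as $H\to\infty$. Only countably many partitions, words and values of $H$ are needed. It thus suffices to prove that $\sum_{j=k}^{k^+}\alpha_j^2(b(j)-\bar b_H)\to0$ almost surely.

In case (ii), $\sum_{j<k}(b(j)-\bar b_H)=o(k)$ almost surely. Summation by parts bounds the absolute value of the weighted sum by $o(1)\big(2k\alpha_k^2+\sum_{j=k}^{k^+}\alpha_j^2\big)=o(1)$.

In case (iii), the variables $b(j)$ in one residue class modulo $H+|w|$ are independent, and $\sum_{j=k}^{k^+}\alpha_j^4\le2\alpha_k^2$ for large $k$. By Hoeffding's inequality, a deviation of any fixed size has probability at most $C\exp(-1/(C\alpha_k^2))$. These probabilities are summable, and the Borel--Cantelli lemma applies. \hfill$\blacksquare$

\subsection*{B. Proof of Lemma \ref{l2}}

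Under Assumption \ref{a1} there is $q\in(0,1)$ with $\|W_k\cdots W_j-\frac1N\mathbf 1\mathbf 1^\top\|\le Cq^{k-j}$ for all $k\ge j$ \cite{NO}. By (\ref{dyn}),
\[
\|e_k\|\le C\beta_k,\qquad \beta_k:=q^{k+1}\alpha_0+(1-q)\sum_{j\le k}q^{k-j}\alpha_j .
\]
We have $\beta_0=\alpha_0$ and $\beta_k=q\beta_{k-1}+(1-q)\alpha_k$. Induction gives $\alpha_k\le\beta_k\le\beta_{k-1}$. Moreover, $\beta_k-\alpha_k=\frac q{1-q}(\beta_{k-1}-\beta_k)$ is summable. Dividing the recursion by $\alpha_k$ proves the last claim. \hfill$\blacksquare$

\subsection*{C. A Convergence Criterion Based on the Sliding Variance}

Appendices C and D use only the following setting. The $A_i$ are maximal monotone with a common compact domain $\Omega\subset\R^d$, and $y_{k+1}=y_k-\alpha_ks_k\in\Omega$. The vector $s_k$ is a fixed positive multiple of $\sum_ia_{i,k}$, where the $a_{i,k}\in A_i(\tilde z_{i,k})$ are bounded and $\tilde z_{i,k}-y_k\to0$. This holds for Algorithm 1 when $\gamma_k\to0$, and for (\ref{passty}). We enlarge $M$ so that $\|s_k\|\le M$.

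Let $y(t)$ be the piecewise linear path with $y(t_k)=y_k$. Let $s(t),\alpha(t),\beta(t),\gamma(t)$ equal $s_k,\alpha_k,\beta_k,\gamma_k$ on $[t_k,t_{k+1})$, so that $\dot y=-s$. For $\tau\ge1$, define the variance of the path over the window $[t,t+\tau]$ and its deviation from the chord:
\begin{align*}
V_\tau(t)&=\frac1\tau\int_t^{t+\tau}\|y(u)\|^2du-\Big\|\frac1\tau\int_t^{t+\tau}y(u)\,du\Big\|^2\in[0,D^2],\\
\Gamma_\tau(t)&=\max_{0\le u\le\tau}\Big\|y(t+u)-y(t)-\frac u\tau\big(y(t+\tau)-y(t)\big)\Big\| .
\end{align*}
Differentiation gives
\begin{equation}\label{dV}
V_\tau'(t)=-\frac1{\tau^2}\iint_{[t,t+\tau]^2}\langle s(u)-s(u'),y(u)-y(u')\rangle\,du\,du'.
\end{equation}

\begin{lemma}\label{l3}
Let $\gamma_k>0$ satisfy $\sum_k\alpha_k\gamma_k=\infty$, and define $T^+$ by $\int_T^{T^+}\gamma(t)\,dt=1$. Suppose that for each $\tau\ge1$ there is $c_\tau>0$ such that
\begin{equation}\label{crit}
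\lim_{T\to\infty}\int_T^{T^+}\psi_\tau(t)\,dt=0,\qquad\text{where }\psi_\tau:=\big[V_\tau'+c_\tau\gamma\,\Gamma_\tau^2\big]_+ .
\end{equation}
Then every cluster point of $(y_k)$ is a zero of $\sum_iA_i$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$ and take $\tau=\max\{1,2D/\sqrt\varepsilon\}$. If $V_1(t)\ge\varepsilon$, then $\|y(t+u)-y(t)\|\ge\sqrt\varepsilon$ for some $u\le1$. It follows that $\Gamma_\tau(t)\ge\sqrt\varepsilon-D/\tau\ge\sqrt\varepsilon/2$, and hence
\[
V_\tau'(t)\le-c_\tau\varepsilon\gamma(t)/4+\psi_\tau(t).
\]
For large $t$, define $t^-$ by $\int_{t^-}^t\gamma=4(D^2+1)/(c_\tau\varepsilon)$. As $t\to\infty$ we have $t^-\to\infty$, and (\ref{crit}) gives $\int_{t^-}^t(\psi_1+\psi_\tau)\to0$. If $V_1\ge\varepsilon$ on all of $[t^-,t]$ and $t$ is large, then $V_\tau$ decreases there by more than $D^2$, which is impossible. So $V_1<\varepsilon$ somewhere in $[t^-,t]$, and $V_1(t)\le\varepsilon+\int_{t^-}^t\psi_1$. This proves $V_1(t)\to0$. Since $y$ is Lipschitz,
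\begin{equation}\label{slow}
\max_{0\le u\le1}\|y(t+u)-y(t)\|\to0 .
\end{equation}

Let $z\in\Omega$, $v_i\in A_i(z)$ and $v=\sum_iv_i$. Monotonicity gives $\sum_i\langle a_{i,k}-v_i,\tilde z_{i,k}-z\rangle\ge0$. Thus $\langle c's(t)-v,y(t)-z\rangle\ge-o(1)$ for a fixed $c'>0$. Integrate over $[t_k,t_k+1]$ along a subsequence with $y_k\to y_\infty$. By (\ref{slow}), $y$ tends to $y_\infty$ uniformly on these intervals and the integral of $s$ tends to zero. We obtain $\langle0-v,y_\infty-z\rangle\ge0$. Maximality of $\sum_iA_i$ gives $0\in\sum_iA_i(y_\infty)$.
\end{proof}

\subsection*{D. The Main Estimate}

Put $y_{k+1/2}=(y_k+y_{k+1})/2$. For blocks of $B$ consecutive iterations starting at $j$ and $j'$, define
\[
S_j=\frac1B\sum_{p<B}s_{j+p},\qquad
K_B(j,j')=\frac1B\sum_{p<B}\langle s_{j+p}-s_{j'+p},\,y_{j+p+1/2}-y_{j'+p+1/2}\rangle .
\]

\begin{lemma}\label{l4}
Let $\sum_k\alpha_k^2=\infty$ and let $(\theta_k)$ be $\alpha$-ergodic. Let $\beta_k\ge\alpha_k$ be nonincreasing with $\sum_k(\beta_k-\alpha_k)<\infty$. Suppose that there are $c,C_0>0$ such that, for every $B$ and any two blocks contained in $\{k,\dots,k'\}$,
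\begin{equation}\label{pair}
K_B(j,j')\ge c\beta_k\|S_j-S_{j'}\|^2-C_0\beta_k\Big(\frac1B+\max_{p<B}\dist(\theta_{j+p},\theta_{j'+p})\Big)-C_0(\beta_k-\alpha_{k'}).
\end{equation}
Then (\ref{crit}) holds with $\gamma=\alpha$ and $c_\tau=2c/\tau^2$.
\end{lemma}

Inequality (\ref{pair}) is sharp enough only for blocks that carry the same word, whereas (\ref{dV}) averages over all pairs. The difference between the two averages is a product of differences of barycenters. We show that this product is negligible in the directions in which the path barely moves. In the other directions we make it vanish by slightly reweighting the blocks.

\begin{proof}
Fix $\tau\ge1$ and $\varepsilon\in(0,1/6)$, and take the partition given by Definition \ref{d1} for $\varepsilon$. Constants $C$ in this proof depend only on $d,c,C_0,M,D$ and the diameter of $\Theta$. For words of a given length, the $p_w$ form a probability vector, because the $\varphi_{w,H}(k)$ do and $[1]_\alpha=1$.

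\emph{Step 1: Scales and regular windows.} Set $R_0=1$. For $r=0,\dots,d$ in turn, choose an integer $B_r\ge R_r^2/\varepsilon$, and then an integer $H_r\ge B_r$ such that
\begin{equation}\label{defect}
b_r(k):=\sum_{|w|=B_r}|\varphi_{w,H_r}(k)-p_w|\qquad\text{satisfies}\qquad[b_r]_\alpha\le\varepsilon^{d+2}.
\end{equation}
Put $R_{r+1}=10MH_r/\varepsilon^{d+2}$ and $\eta_r=\varepsilon^{d+1-r}$.

The function $\Delta(t)=\beta(t)-\alpha(t+\tau)\ge0$ is integrable on $[0,\infty)$. Indeed, $\int(\beta-\alpha)<\infty$ and $\int(\alpha(t)-\alpha(t+\tau))\,dt\le\tau\alpha_0$. Call $t$ \emph{regular} if $\beta(t)\le\delta$ and $\Delta(t)\le\delta\beta(t)$, where $\delta>0$ will be chosen small after all the preceding parameters.

In Steps 2--6, $t$ is regular, $\beta=\beta(t)$, and $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in regular $t$. All steps that meet $[t,t+\tau]$ have length in $[(1-\delta)\beta,\beta]$. Hence the integer interval
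\[
\mathcal I=\{k:[t_k,t_{k+2H_d}]\subset[t,t+\tau]\}
\]
has $(1+o(1))\tau/\beta$ elements. Let $\kappa$ be uniformly distributed on $\mathcal I$. The trajectory is fixed, and probability serves only to express averages over indices.

\emph{Step 2: Directions in which the path barely moves.} We select orthonormal vectors $u_0,u_1,\dots$ one at a time. At stage $r$, look for a unit vector $u$ orthogonal to $u_0,\dots,u_{r-1}$ and a number $\xi$ with
\[
\PP\big(|\langle u,y_\kappa\rangle-\xi|>R_{r+1}\beta\big)\le\eta_r .
\]
If they exist, set $u_r=u$ and continue. Otherwise stop. This happens at some stage $r\le d$, and we write $R,B,H,\eta$ for $R_r,B_r,H_r,\eta_r$.

Let $F$ be the span of the selected vectors, and let $P$ and $P^\perp$ be the projections onto $F$ and $F^\perp$. The $R_r$ increase and $\sum_{r'<r}\eta_{r'}\le2\varepsilon\eta$. So there is $\xi_F\in F$ with
\begin{equation}\label{thin}
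\PP\big(\|Py_\kappa-\xi_F\|>\sqrt d\,R\beta\big)\le2\varepsilon\eta .
\end{equation}
Since the selection stopped,
\begin{equation}\label{wide}
\PP\big(|\langle u,y_\kappa\rangle-\xi|>R_{r+1}\beta\big)>\eta\qquad\text{for all unit }u\in F^\perp\text{ and all }\xi\in\R .
\end{equation}

\emph{Step 3: Passage to blocks.} By (\ref{pair}) with block length one, there is a constant $C_1$ such that $K_1$, $K_B$ and the integrand of (\ref{dV}) are all at least $-C_1\beta$ in the window. The mean of this integrand over $[t_j,t_{j+1}]\times[t_{j'},t_{j'+1}]$ is $K_1(j,j')$.

Let $\sigma=\kappa+h$, where $h$ is uniform on $\{0,\dots,H-1\}$ and independent of $\kappa$. Let $\sigma'$ be an independent copy of $\sigma$. For $p<B$, the pair $(\sigma+p,\sigma'+p)$ indexes steps inside the window. It takes each value $(j,j')$ with probability at most $|\mathcal I|^{-2}\le(1+o(1))\alpha_j\alpha_{j'}/\tau^2$. Therefore
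\begin{equation}\label{blocks}
-V_\tau'(t)+C_1\beta\ge(1-o(1))\,\E\big[K_B(\sigma,\sigma')+C_1\beta\big].
\end{equation}
Next, $y_{j+p+1/2}=y_j-\beta\big(\sum_{l<p}s_{j+l}+\frac12s_{j+p}\big)+o(\beta)$. Insert this into the definition of $K_B$, and use the identity $\sum_p\langle v_p,\sum_{l<p}v_l+\frac12v_p\rangle=\frac12\|\sum_pv_p\|^2$. The result is
\begin{equation}\label{kernel}
K_B(j,j')=\langle S_j-S_{j'},Y_j-Y_{j'}\rangle+o(\beta),\qquad Y_j:=y_j-\tfrac12B\beta S_j .
\end{equation}

\emph{Step 4: Making the word independent of the position.} Given $\kappa=k$, the word of length $B$ that occurs at $\sigma$ has law $(\varphi_{w,H}(k))_w$. Couple this law maximally with $(p_w)_w$, separately for each $k$. This gives a random word $\omega$ with law $(p_w)_w$ that is independent of $\kappa$. It differs from the word at $\sigma$ with probability at most $b:=\E b_r(\kappa)$.

Let $\mathcal E$ be the event that $\omega$ occurs at $\sigma$ and that both $Py_\sigma$ and $Py_{\sigma+B}$ are within $\sqrt d\,R\beta$ of $\xi_F$. The laws of $\sigma$ and $\sigma+B$ are within $o(1)$ of the law of $\kappa$ in total variation. For small $\delta$, (\ref{thin}) thus gives $\PP(\mathcal E^c)\le b+5\varepsilon\eta$. Since $B\beta S_\sigma=y_\sigma-y_{\sigma+B}+o(\beta)$,
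\begin{equation}\label{small}
\|PS_\sigma\|\le CR/B\quad\text{and}\quad\|PY_\sigma-\xi_F\|\le CR\beta\qquad\text{on }\mathcal E .
\end{equation}
Write $\PP_w=\PP(\,\cdot\mid\omega=w)$ when $p_w>0$, and call $w$ \emph{good} if $\PP_w(\mathcal E^c)\le\eta/4$. By Markov's inequality,
\begin{equation}\label{bad}
\PP(\omega\text{ is not good})\le4b/\eta+20\varepsilon .
\end{equation}

\emph{Step 5: Matching the barycenters of two words.} Fix good words $w$ and $w'$. Put
\[
\rho_w(k)=\PP_w(\mathcal E\mid\kappa=k),\qquad X_w(k)=\E_{\PP_w}[P^\perp Y_\sigma\mid\mathcal E,\kappa=k],
\]
with $X_w(k)=P^\perp y_k$ if $\rho_w(k)=0$. Define $\rho_{w'}$ and $X_{w'}$ in the same way, and let $\rho=\rho_w\rho_{w'}$. Inside expectations, these functions are evaluated at $\kappa$. Since $\kappa$ is uniform under both $\PP_w$ and $\PP_{w'}$, we have $\E\rho\ge1-\eta/2$.

Both $X_w(k)$ and $X_{w'}(k)$ are within $2MH\beta$ of $P^\perp y_k$. Let $\bar X=\E[\rho X_{w'}]/\E\rho$ and $Z=X_w-\bar X$. Then
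\[
\|\E[\rho Z]\|=\|\E[\rho(X_w-X_{w'})]\|\le4MH\beta .
\]
For a unit vector $u\in F^\perp$, apply (\ref{wide}) with $\xi=\langle u,\bar X\rangle$. Since $R_{r+1}\ge10MH/(\varepsilon\eta)$,
\[
\E\big[\rho\,|\langle u,Z\rangle|\big]\ge\frac\eta2(R_{r+1}-2MH)\beta\ge\frac{4MH\beta}\varepsilon .
\]
Consider the compact convex set of all vectors $\E[\lambda\rho Z]\in F^\perp$, where $\lambda$ ranges over the functions $\mathcal I\to[1-2\varepsilon,1]$. Its support function at $u$ is
\[
(1-\varepsilon)\langle u,\E[\rho Z]\rangle+\varepsilon\,\E\big[\rho\,|\langle u,Z\rangle|\big]\ge0 .
\]
So the set contains the origin, which is also true when $F^\perp=\{0\}$. Choose $\lambda$ with $\E[\lambda\rho Z]=0$.

Let $\QQ$ and $\QQ'$ be the probability measures obtained by normalizing
\[
\lambda(\kappa)\rho_{w'}(\kappa)\mathbf 1_{\mathcal E}\,\PP_w\qquad\text{and}\qquad\rho_w(\kappa)\mathbf 1_{\mathcal E}\,\PP_{w'} .
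\]
The masses being normalized are $\E[\lambda\rho]$ and $\E\rho$, and both are at least $1-3\varepsilon$. By the choice of $\lambda$,
\begin{equation}\label{match}
(1-3\varepsilon)\QQ\le\PP_w,\qquad(1-3\varepsilon)\QQ'\le\PP_{w'},\qquad \E_\QQ P^\perp Y_\sigma=\bar X=\E_{\QQ'}P^\perp Y_\sigma .
\end{equation}
Expanding (\ref{kernel}) gives
\[
\E_{\QQ\otimes\QQ'}K_B=\tfrac12\E_{\QQ\otimes\QQ}K_B+\tfrac12\E_{\QQ'\otimes\QQ'}K_B
+\big\langle\E_\QQ S_\sigma-\E_{\QQ'}S_\sigma,\ \E_\QQ Y_\sigma-\E_{\QQ'}Y_\sigma\big\rangle+o(\beta).
\]
By (\ref{match}), only the components in $F$ contribute to the inner product. By (\ref{small}), its absolute value is at most $CR^2\beta/B\le C\varepsilon\beta$.

Any two blocks drawn from $\QQ$ carry the word $w$. For $\delta\le\varepsilon$, (\ref{pair}) therefore gives
\[
\tfrac12\E_{\QQ\otimes\QQ}K_B\ge c\beta\Var_\QQ(S_\sigma)-C\varepsilon\beta ,
\]
and the same holds for $\QQ'$. By (\ref{match}), replacing $\QQ,\QQ'$ by $\PP_w,\PP_{w'}$ changes these variances by at most $C\varepsilon$. Finally, $K_B+C_1\beta\ge0$ and $\PP_w\otimes\PP_{w'}\ge(1-3\varepsilon)^2\,\QQ\otimes\QQ'$. For small $\delta$ we conclude that
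\[
\E_{\PP_w\otimes\PP_{w'}}K_B\ge c\beta\big(\Var_{\PP_w}(S_\sigma)+\Var_{\PP_{w'}}(S_\sigma)\big)-C\varepsilon\beta .
\]
Average this over all pairs of words. When one of the two is not good, use $K_B\ge-C_1\beta$ and (\ref{bad}) instead. This yields
\begin{equation}\label{avg}
\E K_B(\sigma,\sigma')\ge2c\beta\,\E\Var(S_\sigma\mid\omega)-C\beta(\varepsilon+b/\eta).
\end{equation}

\emph{Step 6: From the variance to the chord.} Let $\tilde s_k=\E[S_\sigma\mid\kappa=k]$. Since $\omega$ and $\kappa$ are independent,
\[
\E\big[S_\sigma-\E[S_\sigma\mid\omega]\ \big|\ \kappa\big]=\tilde s_\kappa-\E\tilde s_\kappa .
\]
Jensen's inequality gives $\E\Var(S_\sigma\mid\omega)\ge\Var(\tilde s_\kappa)$.

The sequence $\tilde s_k$ is a moving average of fewer than $2H$ consecutive terms of $(s_k)$, with fixed weights. Hence, for $k_0=\min\mathcal I$ and $k_0\le k\le k_0+|\mathcal I|$,
\[
y_{k_0}-y_k=\beta\sum_{j=k_0}^{k-1}\tilde s_j+o(1),\qquad t_k-t=\tau\,\frac{k-k_0}{|\mathcal I|}+o(1).
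\]
It follows that
\[
\Gamma_\tau(t)\le\beta\sum_{j\in\mathcal I}\|\tilde s_j-\E\tilde s_\kappa\|+o(1)\le\tau\sqrt{\Var(\tilde s_\kappa)}+o(1).
\]
Combine this with (\ref{blocks}) and (\ref{avg}), and now fix $\delta$ small enough. Since $\alpha(t)\le\beta\le2\alpha(t)$ and $\eta\ge\varepsilon^{d+1}$, every regular $t$ satisfies
\begin{equation}\label{reg}
\psi_\tau(t)\le C\alpha(t)\Big(\varepsilon+\varepsilon^{-d-1}\sum_{r=0}^d\frac1{|\mathcal I|}\sum_{k\in\mathcal I}b_r(k)\Big).
\end{equation}

\emph{Step 7: Integration over $[T,T^+]$.} The bound $V_\tau'(t)\le C_1\beta(t)$ from Step 3 does not require regularity. If $t$ is large and not regular, then $\psi_\tau(t)\le C\beta(t)\le C\Delta(t)/\delta$. As $\Delta$ is integrable, the contribution of these times tends to zero as $T\to\infty$.

For regular $t$ and $k\in\mathcal I$, we have $\alpha(t)/|\mathcal I|\le2\alpha_k^2/\tau$. A given $k$ belongs to $\mathcal I$ only for a set of times of measure at most $\tau$. So the integral of (\ref{reg}) over the regular times in $[T,T^+]$ is at most
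\[
C\varepsilon+C\varepsilon^{-d-1}\sum_{r=0}^d\ \sum_{k:\,t_k\in[T,T^++\tau]}\alpha_k^2\,b_r(k).
\]
For large $T$, the sum of $\alpha_k^2$ over this range of $k$ is less than $2$. The range is thus covered by two ranges of the form $\{k,\dots,k^+\}$. By (\ref{defect}), $\limsup_T\int_T^{T^+}\psi_\tau\le C\varepsilon$. Neither $\psi_\tau$ nor $C$ depends on $\varepsilon$, so (\ref{crit}) follows.
\end{proof}

\subsection*{E. Proof of Sufficiency in Theorems \ref{t1} and \ref{t2}}

By Lemmas \ref{l2}--\ref{l4} and compactness of $\Omega$, it remains to verify (\ref{pair}). Fix two blocks in $\{k,\dots,k'\}$, and write $\beta=\beta_k$ and $\Delta=\beta_k-\alpha_{k'}$.

\emph{Theorem \ref{t1}.} Take $\theta_k=W_k$ and $\beta_k$ from Lemma \ref{l2}. Denote the differences between the two blocks by
\[
\mathsf s_p=s_{j+p}-s_{j'+p},\qquad \mathsf a_p=a^\perp_{j+p}-a^\perp_{j'+p},\qquad \mathsf y_p=y_{j+p}-y_{j'+p},\qquad \mathsf e_p=e_{j+p}-e_{j'+p}.
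\]
In the unrelaxed algorithm, $a_{i,l}\in A_i(z_{i,l+1})$. Monotonicity gives $\langle\mathsf s_p,\mathsf y_{p+1}\rangle+\langle\mathsf a_p,\mathsf e_{p+1}\rangle\ge0$. Since $y_{l+1/2}=y_{l+1}+\beta s_l/2+O(\Delta)$ within the blocks,
\begin{equation}\label{one}
K_1(j+p,j'+p)\ge\frac\beta2\|\mathsf s_p\|^2-\langle\mathsf a_p,\mathsf e_{p+1}\rangle-C\Delta .
\end{equation}
Let $\chi=\max_{p<B}\|W_{j+p}-W_{j'+p}\|$. By (\ref{dyn}) and Lemma \ref{l2},
\[
\beta\mathsf a_p=W_{j+p}\mathsf e_p-\mathsf e_{p+1}+O(\beta\chi+\Delta),\qquad\|\mathsf e_p\|\le C\beta .
\]
As $\|W_{j+p}\|=1$, this implies
\[
\langle\mathsf a_p,\mathsf e_{p+1}\rangle\le\frac{\|\mathsf e_p\|^2-\|\mathsf e_{p+1}\|^2}{2\beta}+C(\beta\chi+\Delta).
\]
Insert this in (\ref{one}) and average over $p<B$. The telescoping term contributes at most $C\beta/B$, and $\frac1B\sum_p\|\mathsf s_p\|^2\ge\|S_j-S_{j'}\|^2$. This is (\ref{pair}) with $c=1/2$.

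\emph{Theorem \ref{t2}.} Take $\theta_k=\pi_k$ with the discrete metric, and $\beta_k=\alpha_k$. Write the intermediate points of (\ref{passty}) as $y_j^i=y_j-\alpha_j\sum_{l\le i}a_j^l$, where $a_j^i\in A_{\pi_j(i)}(y_j^i)$ and $\|a_j^i\|\le M$. Then $s_j=\sum_ia_j^i$ and
\[
y_{j+1/2}=y_j^i+\beta\Big(\sum_{l\le i}a_j^l-\frac{s_j}2\Big)+O(\Delta).
\]
In particular, each $y_j^i$ is within $C\beta$ of $y_{j+1/2}$. Monotonicity of each operator gives $K_1(j,j')\ge-C\beta$, whatever the two orders are. For large $C_0$, this proves (\ref{pair}) whenever the two blocks differ in some permutation.

If $\pi_j=\pi_{j'}$, put $v_i=a_j^i-a_{j'}^i$. Then
\[
K_1(j,j')=\sum_i\langle v_i,y_j^i-y_{j'}^i\rangle+\frac\beta2\sum_i\|v_i\|^2+O(\Delta)\ge\frac\beta{2N}\|s_j-s_{j'}\|^2-C\Delta .
\]
Averaging along two blocks with the same permutations gives (\ref{pair}) with $c=1/(2N)$. \hfill$\blacksquare$

\subsection*{F. Proof of Sufficiency in Theorem \ref{t3}}

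Fix $\tau\ge1$ and put $\epsilon(t)=\beta(t)+\gamma(t)-\gamma(t+\tau)$. If $u\in[t,t+\tau]$ lies in step $j$, Lemma \ref{l2} gives
\[
\tilde z_j=\hat z_j-\gamma_ja_j=y(u)-\gamma(t)a_j+O(\epsilon(t)).
\]
Let $u'\in[t,t+\tau]$ lie in step $j'$. From $\langle a_j-a_{j'},\tilde z_j-\tilde z_{j'}\rangle\ge0$ and $\|a_j-a_{j'}\|\ge\|s_j-s_{j'}\|$, we get
\[
\langle s(u)-s(u'),y(u)-y(u')\rangle\ge\gamma(t)\|s(u)-s(u')\|^2-C\epsilon(t).
\]
By the Cauchy--Schwarz inequality, the variance of $s$ over the window is at least $\Gamma_\tau(t)^2/\tau^2$. So (\ref{dV}) yields $V_\tau'\le-2\gamma\Gamma_\tau^2/\tau^2+C\epsilon$. The function $\epsilon-\alpha$ is integrable, and $\alpha=o(\gamma)$. Hence (\ref{crit}) holds, and Lemmas \ref{l2} and \ref{l3} give convergence. \hfill$\blacksquare$

\subsection*{G. Proof of the Upper Bound in Theorem \ref{t4}}

The matrix $W^\top W$ is irreducible, doubly stochastic and positive semidefinite, so $\varrho:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$. Let $v_k=(z_k-z_{k+1})/\alpha_k=s_k+v_k^\perp$, where $v_k^\perp$ has zero mean. By Lemma \ref{l2}, $\|e_k\|\le C\alpha_k$, and thus $v_k$ is bounded. With $\delta_k=\alpha_k/\alpha_{k+1}-1$, subtracting two consecutive updates gives
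\[
v_{k+1}-(a_{k+1}-a_k)=Wv_k+\delta_k(Wv_k-a_k).
\]
The vector $Wv_k-a_k$ is bounded and has zero mean. By monotonicity, $\langle a_{k+1}-a_k,v_{k+1}\rangle\le0$. Taking squared norms,
\[
\|v_{k+1}\|^2+\|s_{k+1}-s_k\|^2\le\|s_k\|^2+\big(\varrho\|v_k^\perp\|+C\delta_k\big)^2\le\|v_k\|^2-(1-\varrho)\|v_k^\perp\|^2+\frac{C^2\delta_k^2}{1-\varrho}.
\]
Since $\delta_k=O(1/k)$, for a large constant $C_2$ the sequence $\Phi_k=\|v_k\|^2+C_2/(k+1)$ satisfies
\begin{equation}\label{mono}
\Phi_k-\Phi_{k+1}\ge\|s_{k+1}-s_k\|^2+(1-\varrho)\|v_k^\perp\|^2 .
\end{equation}

Let $l\le k$ and $\Lambda=\sum_{j=l}^k\alpha_j^2$. Summation by parts, (\ref{mono}) and the monotonicity of $\alpha_j$ give
\begin{align*}
\sum_{j=l}^k\alpha_j^2\|s_j\|^2&=\sum_{j=l}^k\langle\alpha_js_j,y_j-y_{j+1}\rangle
\le D\Big(\alpha_l\|s_l\|+\sum_{j=l}^{k-1}\|\alpha_{j+1}s_{j+1}-\alpha_js_j\|\Big)\\
&\le D\big(2\alpha_l+\sqrt\Lambda\big)\sqrt{\Phi_l}\le3D\sqrt{\Lambda\Phi_l}.
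\end{align*}
Moreover, $\sum_{j=l}^k\alpha_j^2\|v_j^\perp\|^2\le\alpha_l^2\Phi_l/(1-\varrho)\le C\sqrt{\Lambda\Phi_l}$. For $l\le j\le k$ we have $\|v_j\|^2\ge\Phi_k-C_2/(l+1)$. Adding the two bounds and dividing by $\Lambda$, we obtain
\[
\Phi_k\le\frac{C_2}{l+1}+C\sqrt{\Phi_l/\Lambda}.
\]
Choose $l$ to be the first index with $\Lambda_l\ge\Lambda_k/2$. Then $\Lambda\ge\Lambda_k/2$ and $l+1\ge\Lambda_k/(2\alpha_0^2)$, so
\[
\Lambda_k\Phi_k\le C+C\max_{l\le k}\sqrt{\Lambda_l\Phi_l}\qquad\text{for all }k .
\]
Hence $\Lambda_k\Phi_k$ is bounded, and $\|s_k\|\le C\Lambda_k^{-1/2}$.

Finally, $a_{i,k}\in A_i(z_{i,k+1})$ implies
\[
L_i(x_{i,k+1},\mu)-L_i(x,\mu_{i,k+1})\le\langle a_{i,k},z_{i,k+1}-z\rangle\qquad\text{for all }z=(x,\mu)\in\Omega .
\]
Sum over the agents and use the Lipschitz continuity of the $L_i$. This gives
\[
\max_iG(z_{i,k+1})\le C(\|s_k\|+\|e_{k+1}\|)\le C\big(\Lambda_k^{-1/2}+\alpha_k\big),
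\]
as claimed. \hfill$\blacksquare$

\end{document}
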